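# An exponential lower bound for convex hull formulations of OSPF routing on a path

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parmar, Ahmed and Sokol strengthen the integer program for OSPF weight setting with valid inequalities derived from one node, two nodes, and a path of nodes. We show how far this approach can be taken for a path. Consider a path of $N$ nodes with one destination, where every node has two outgoing arcs and one unit of demand. We prove that the convex hull of its equal-split routings has extension complexity $2^{\Theta(N)}$. The lower bound already holds for a face over which linear optimization takes polynomial time. Over the whole hull, linear optimization is NP-hard, and semidefinite formulations have size $2^{\Omega(N^{1/13})}$. If an additive error $\varepsilon$ is allowed in each variable, then $O(N^2/\varepsilon)$ inequalities suffice and $\min\{2^N,1/\varepsilon\}^{\Omega(1)}$ are necessary.

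## 1 Introduction

In a network running the Open Shortest Path First (OSPF) protocol, the operator controls traffic through link weights. A router divides the traffic for a destination equally among its outgoing links that lie on shortest paths. The weight setting problem asks for weights that minimize congestion. Equal splitting is a nonlinear condition, which integer programming models express through big-$M$ constraints. A standard remedy for such constraints is to describe the convex hulls of simple subsystems.

Fortz and Thorup [8] and Pióro et al. [16] proved that weight setting is NP-hard. Chiesa, Kindler and Schapira [4] ruled out every constant approximation factor unless P = NP. Bley [3] gave an exact integer programming algorithm for the variant without splitting. Chimani and Ilsen [5] recently identified equal splitting as an obstacle to manageable integer programs. The work closest to ours is that of Parmar, Ahmed and Sokol [15]. They found facets for a single node subsystem of the model in [16], and valid inequalities for two node subsystems and for a path of nodes with exogenous flows. For the path they obtained neither a complete description nor a separation algorithm. The hardness results for general networks do not say whether either is possible.

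The theory of extended formulations, initiated by Yannakakis [19], gives unconditional answers to questions of description size. Fiorini et al. [7] proved an exponential lower bound for the correlation polytope, and Kaibel and Weltge [11] gave a short counting proof. Rothvoß [17] proved such a bound for the matching polytope, over which optimization is easy. These bounds are exponential in the square root of the dimension $d$. Göös, Jain and Watson [9] reached $2^{\Omega(d/\log d)}$ for certain stable set and knapsack polytopes, and the recent preprint [20] obtains a linear exponent for certain knapsack polytopes. Those constructions use a suitably chosen graph or weight vector. Likewise, Dey, Kocuk and Redder [6] proved NP-hardness for a node subsystem in transmission switching by encoding subset sum in its capacities. Flow along a path also forms a switched linear system. Wu and He [18] studied the convex hull of the final states of such systems, whereas we need the hull of whole trajectories.

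We study the path subsystem of [15] when each of its $N$ nodes has two outgoing arcs and unit demand. This system has no data apart from $N$. Our main result is that every linear formulation of its convex hull, with any auxiliary variables, has at least $(4/3)^{\lfloor (N-4)/8\rfloor}$ inequalities. Since the system has $3^N$ points, the order of the exponent is optimal. The proof is direct and uses a face over which optimization takes polynomial time. A second face projects onto the correlation polytope. It rules out compact semidefinite formulations and, unless P = NP, polynomial time separation over the whole hull. Finally, the hull has additive $\varepsilon$-approximations of size $O(N^2/\varepsilon)$, and on long paths a polynomial dependence on $1/\varepsilon$ is unavoidable.

Section 2 defines the model. Section 3 constructs the faces and the valid inequalities that we use. Section 4 derives the bounds, and Section 5 discusses their scope. The longer verifications are in the Appendix.

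## 2 A mixed integer model of a path

Nodes $1,\dots,N$ each send one unit of flow to a common destination. Node $p$ has a *forward* arc to node $p+1$ and an *exit* arc to the destination. Node $N+1$ has no demand and only an exit arc. This is the multiple node system of [15, Section 3.4] with all $n_p=2$ and all $b_p=1$.

**Decision variables** (for $p=1,\dots,N$):

- $x_p,\ y_p$: binary variables indicating that the forward arc, respectively the exit arc, of $p$ is used.
- $f_p,\ g_p$: the flows on these two arcs. We put $f_0=0$.
- $d_p$: the common flow on the used arcs of $p$.

**Flow conservation constraints:**

$$f_p+g_p=f_{p-1}+1,\qquad 0\le f_p\le Nx_p,\qquad 0\le g_p\le Ny_p. \tag{1}$$

**Flow splitting constraints:**

$$0\le d_p-f_p\le N(1-x_p),\qquad 0\le d_p-g_p\le N(1-y_p). \tag{2}$$

Let $X_N\subset\mathbb R^{5N}$ be the set of solutions, and let $\mathrm{co}(\cdot)$ denote convex hull. Each node chooses $(x_p,y_p)\ne(0,0)$, and then

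$$d_p=\frac{f_{p-1}+1}{x_p+y_p},\qquad f_p=x_pd_p,\qquad g_p=y_pd_p. \tag{3}$$

Thus $|X_N|=3^N$, and every coordinate is a multiple of $2^{-N}$ in $[0,N]$. For $N'\le N$, the projection of $X_N$ onto the first $N'$ nodes is $X_{N'}$.

Every point of $X_N$ is an OSPF routing. Give the forward arc of $p$ weight $2-x_p$, its exit arc weight $N+3-p-y_p$, and the arc of node $N+1$ weight 1. Then $p$ is at distance $N+2-p$ from the destination, and exactly its used arcs attain this distance. Hence $X_N$ is also a projection of the full integer program of [15, 16] on this network.

The *extension complexity* $\mathrm{xc}(K)$ of a polytope $K$ is the least number of inequalities in a linear system whose solution set is mapped onto $K$ by an affine map. It does not increase on passing to a face or a projection. We use the following two known results.

**Factorization** (Yannakakis [19]). *Let $K$ be a polytope of positive dimension and $r=\mathrm{xc}(K)$. There are functions $\nu_1,\dots,\nu_r:K\to\mathbb R_+$ such that every affine function that is nonnegative on $K$ is a nonnegative linear combination of them.*

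The $\nu_k$ are the slacks of the $r$ inequalities at a fixed preimage of each point. No constant term is needed, since 1 is a sum of two nonnegative affine functions that each vanish somewhere on $K$.

A family $A\subseteq\{0,1\}^n$ *shatters* $S\subseteq\{1,\dots,n\}$ if every vector in $\{0,1\}^S$ is the restriction of a member of $A$.

**Shattering** (Pajor's form [14] of the Sauer–Shelah lemma). *Every $A\subseteq\{0,1\}^n$ shatters at least $|A|$ sets.*

## 3 A family of faces and valid inequalities

Affine functions $\psi_0,\dots,\psi_J$ *cut out* a set $Y\subseteq X_N$ if $Y$ is their common zero set in $X_N$, and each $\psi_k$ is nonnegative at the points of $X_N$ where all earlier functions vanish. Then $\mathrm{co}(Y)$ is a face of $\mathrm{co}(X_N)$, and we call $Y$ a face of $X_N$. A function is *affine on* $Y$ if it agrees on $Y$ with an affine function of the variables.

### 3.1 A digit system

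Let $q\ge2$ and $N=q(m+1)$. For $t=0,\dots,m$, *segment* $t$ consists of nodes $qt+1,\dots,qt+q$. Let $D\subseteq X_N$ be the set of points that use every forward arc, no exit arc in segment 0, and exactly one exit arc in each other segment.

If segment $t$ uses the exit arc of node $q(t+1)-a_t$, we call $a_t\in\{0,\dots,q-1\}$ its *digit*. The points of $D$ correspond bijectively to the digit strings $(a_1,\dots,a_m)$. Put $h_t=f_{q(t+1)}-q$.

**Proposition 1.** *The set $D$ is a face of $X_N$. On $D$ we have*

$$h_0=0,\qquad h_t=\tfrac12(h_{t-1}+a_t). \tag{4}$$

*For every function $\phi$ of one digit, the functions $\phi(a_t)$, $\phi(a_t)h_{t-1}$ and $\phi(a_t)h_t$ are affine on $D$.*

*Proof.* See Appendix. □

We obtain smaller faces by equating two bits.

**Lemma 1.** *Let $Y$ be a face, $u,v:Y\to\{0,1\}$ and $\rho:Y\to\mathbb R$. Suppose that $\rho>0$ where $u=1$, that $\rho<0$ where $u=0$, and that $(u-v)\rho$ is affine on $Y$. Then the points of $Y$ with $u=v$ form a face.*

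*Proof.* The function $(u-v)\rho$ is zero if $u=v$ and positive otherwise. □

### 3.2 A two bit system

Let $n\ge1$, $q=4$ and $m=2n$, so that $N=8n+4$. Let $R\subseteq D$ consist of the points whose digits have the form

$$a_{2t-1}=c_t+2e_t,\qquad a_{2t}=1-e_t,\qquad t=1,\dots,n, \tag{5}$$

with $c,e\in\{0,1\}^n$. We write the $4^n$ points of $R$ as pairs $(c,e)$.

By (4), $h_{2t}=(h_{2t-2}+c_t+2)/4$. The bit $c_t$ therefore affects all later flows, while the effect of $e_t$ cancels within its two segments. Explicitly,

$$h_{2t}=\eta_t+4^{-t-1}Z_t,\qquad\text{where}\quad \eta_t=\tfrac23(1-4^{-t}),\quad Z_t=\sum_{i=1}^t4^ic_i. \tag{6}$$

**Proposition 2.** *The set $R$ is a face of $X_N$. The functions affine on $R$ are exactly those of the form*

$$\sum_{t=1}^n\big[\gamma_t(c_t,e_t)+\beta_t(c_t,e_t)Z_{t-1}\big], \tag{7}$$

*with arbitrary $\gamma_t,\beta_t:\{0,1\}^2\to\mathbb R$.*

*Proof.* See Appendix. □

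The functions (7) are relatives of the half-products of Badics and Boros [1]. We now select one of them for each $w\in\{0,1\}^n$. Put

$$\alpha_t=\begin{cases}0&\text{if }c_t=w_t,\\ e_t-w_t&\text{if }c_t\ne w_t,\end{cases}\qquad\qquad \lambda_t=\sum_{j=t+1}^n\alpha_j\quad(0\le t\le n),$$

and define

$$\Phi_w(c,e)=1-\lambda_0+\sum_{t=1}^n4^t(c_t-w_t)(\lambda_t-w_t). \tag{8}$$

One may read the positions from $n$ down to 1 and regard $\lambda_t$ as a state, initially 0. A disagreement between $c_t$ and $w_t$ costs nothing if the state equals $w_t$, and the state then becomes $e_t$. The term $1-\lambda_0$ charges for finishing in state 0.

**Proposition 3.** *The function $\Phi_w$ is affine on $R$, and the inequalities $0\le\Phi_w\le2\cdot4^n$ are valid for $R$. Moreover:*

*(i) $\Phi_w(w,e)=1$ for every $e$.*

*(ii) Suppose that $c$ and $w$ differ exactly in positions $t_1>\dots>t_k$, where $k\ge1$ and $w_{t_1}=0$. Then $\Phi_w(c,e)=0$ whenever*

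$$e_{t_i}=w_{t_{i+1}}\ \ (1\le i<k),\qquad e_{t_k}=1. \tag{9}$$

*Proof.* Each $\alpha_j$ depends only on $(c_j,e_j)$, and

$$\sum_{t=1}^n4^t(c_t-w_t)\lambda_t=\sum_{j=1}^n\alpha_j\Big(Z_{j-1}-\sum_{t<j}4^tw_t\Big).$$

So $\Phi_w$ has the form (7). Since $|\lambda_t|\le n-t$, we have $\Phi_w\le\sum_{t=0}^n4^t(n-t+1)\le\frac{16}{9}4^n$.

Call a position $t$ *bad* if $c_t\ne w_t$ and $\lambda_t\ne w_t$. If $t$ is not bad, its term in (8) vanishes. In that case $\lambda_{t-1}=\lambda_t$ when $c_t=w_t$, and $\lambda_{t-1}=e_t$ otherwise. To prove nonnegativity we distinguish two cases.

(a) No position is bad. Starting from $\lambda_n=0$, all $\lambda_t$ lie in $\{0,1\}$. Hence $\Phi_w=1-\lambda_0\ge0$.

(b) Some position is bad, and $t$ is the largest one. Then $\lambda_t\in\{0,1\}$, so $c_t=\lambda_t=1-w_t$ and the term of $t$ equals $4^t$. For $1\le j\le t$, both $\lambda_{t-j}$ and $1-\lambda_{t-j}$ are at least $-j$. For $j<t$, the term of position $t-j$ is $4^{t-j}$ times one of $0$, $\lambda_{t-j}$ and $1-\lambda_{t-j}$. Counting $1-\lambda_0$ as the term with $j=t$, we get

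$$\Phi_w\ge4^t\Big(1-\sum_{j\ge1}j4^{-j}\Big)=\tfrac59\,4^t>0.$$

For (i), all $\alpha_t$ and all $c_t-w_t$ vanish. For (ii), induction gives $\lambda_{t_i}=w_{t_i}$ for each $i$. So no position is bad, and $\lambda_0=e_{t_k}=1$. □

The next proposition shows that the zeros in (ii) cannot be avoided by a large set of points. It plays the role that the count of disjoint pairs plays in [11].

**Proposition 4.** *If $A\subseteq R$ and $|A|>3^n$, then $A$ contains points $(w,e')$ and $(c,e)$ with $\Phi_w(c,e)=0$.*

*Proof.* Let $A_c=\{e:(c,e)\in A\}$. By the shattering lemma, the number of pairs $(c,S)$ such that $A_c$ shatters $S$ is at least

$$\sum_c|A_c|=|A|>3^n=\sum_S2^{n-|S|}.$$

Hence some $S$ is shattered by $A_c$ for more than $2^{n-|S|}$ vectors $c$. Two of these vectors agree outside $S$. Name them $w$ and $c$ so that $w_t=0$ at the largest position $t$ where they differ.

Condition (9) prescribes only coordinates in $S$, so some $e\in A_c$ satisfies it. Then $\Phi_w(c,e)=0$. The family $A_w$ is nonempty because it shatters $S$, and we take any $e'\in A_w$. □

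For approximate formulations we must lift the inequalities $\Phi_w\ge0$ from $R$ to $X_N$ with controlled coefficients. The *norm* of an affine function is the sum of the absolute values of its coefficients, including the constant term.

**Proposition 5.** *There is an absolute constant $C\ge1$ such that each $\Phi_w$ agrees on $R$ with an affine function $\widehat\Phi_w$ that has norm at most $C^n$ and is nonnegative on $X_{8n+4}$.*

*Proof.* See Appendix. □

### 3.3 A correlation system

The correlation polytope $\mathrm{COR}(n)$ is the convex hull of the vectors $(u_iu_j)_{1\le i\le j\le n}$ with $u\in\{0,1\}^n$. Take $q=5$ and $m=\binom n2+3n$. For $u\in\{0,1\}^n$, form a digit string from consecutive *groups* $i=1,\dots,n$, where group $i$ is

$$4u_i,\quad 2u_i+u_{i+1},\ \dots,\ 2u_i+u_n,\quad 2-2u_i,\quad 0. \tag{10}$$

Let $T\subseteq D$ be the set of these $2^n$ points.

**Proposition 6.** *For $N=5\big(\binom n2+3n+1\big)$, the set $T$ is a face of $X_N$. It is cut out by $O(N)$ rational affine functions that can be computed in time polynomial in $n$. The projection of $\mathrm{co}(T)$ onto a subset of the $y$ variables is $\mathrm{COR}(n)$.*

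*Proof.* See Appendix. □

## 4 Lower bounds

### 4.1 Exact formulations

**Theorem 1.** *For every $N\ge12$,*

$$(4/3)^{\lfloor(N-4)/8\rfloor}\ \le\ \mathrm{xc}(\mathrm{co}(X_N))\ \le\ 3^N.$$

*For $N=8n+4$ the lower bound holds for the face $\mathrm{co}(R)$.*

*Proof.* The upper bound follows by writing a point as a convex combination of the $3^N$ points of $X_N$. For the lower bound, we may assume by projection that $N=8n+4$. Let $r=\mathrm{xc}(\mathrm{co}(R))$. By factorization and Proposition 3,

$$\Phi_w(c,e)=\sum_{k=1}^r\mu_k(w)\,\nu_k(c,e)$$

with all factors nonnegative. Since $\Phi_c(c,e)=1$, we can label each point $(c,e)$ with an index $k$ such that $\mu_k(c)\nu_k(c,e)>0$.

If $(w,e')$ and $(c,e)$ have the same label $k$, then $\Phi_w(c,e)\ge\mu_k(w)\nu_k(c,e)>0$. By Proposition 4, each label is therefore used at most $3^n$ times. There are $4^n$ points, so $r\ge(4/3)^n$. □

A compact model also cannot avoid this bound by retaining a few binary variables.

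**Corollary 1.** *Let $N\ge12$. Consider a linear system with $r$ inequalities, $k$ binary variables and any number of continuous variables. If an affine image of its solution set has convex hull $\mathrm{co}(X_N)$, then*

$$2^k(r+1)\ge(4/3)^{\lfloor(N-4)/8\rfloor}.$$

*In particular, $r=2^{o(N)}$ forces $k=\Omega(N)$.*

*Proof.* Fixing the binary variables gives at most $2^k$ nonempty polyhedra. Their images are bounded, so their recession directions map to zero. The disjunctive formulation of Balas [2] then describes the convex hull of the images with at most $2^k(r+1)$ inequalities. □

A *semidefinite formulation of size $r$* represents a polytope as an affine image of an affine section of the cone of $r\times r$ positive semidefinite matrices. Lee, Raghavendra and Steurer [12] proved that $\mathrm{COR}(n)$ requires size $2^{\Omega(n^{2/13})}$.

**Corollary 2.** *Every semidefinite formulation of $\mathrm{co}(X_N)$ has size $2^{\Omega(N^{1/13})}$.*

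*Proof.* Such formulations pass to faces and projections without increasing in size. Apply Proposition 6 to an initial part of the path, with $n=\Theta(\sqrt N)$. □

Any stronger bound for $\mathrm{COR}(n)$ transfers in the same way. This route cannot give Theorem 1, since $T$ has only $2^{O(\sqrt N)}$ points.

### 4.2 Approximate formulations

Call a polytope $K$ an *$\varepsilon$-approximation* of $\mathrm{co}(X_N)$ if

$$\mathrm{co}(X_N)\subseteq K\subseteq\mathrm{co}(X_N)+[-\varepsilon,\varepsilon]^{5N}.$$

**Theorem 2.** *There is a constant $\kappa>0$ such that the following hold for all $N\ge1$ and $0<\varepsilon\le1$.*

*(i) Some $\varepsilon$-approximation has extension complexity $O(N^2/\varepsilon)$.*

*(ii) Every $\varepsilon$-approximation has extension complexity at least $\kappa\min\{2^N,1/\varepsilon\}^{\kappa}$.*

*Proof.* (i) We round the recursion (3) and use the standard passage from a dynamic program to a linear formulation [13]. Let $\delta=1/\lceil2/\varepsilon\rceil$. For each choice of $(x,y)$, run (3) with $d_p$ rounded down to a multiple of $\delta$.

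A node using one arc introduces no new error. A node using both arcs halves the incoming error and adds at most $\delta/2$. So all errors are at most $\delta$.

The rounded points are linear images of the paths in a layered network whose nodes are the pairs $(p,\text{rounded }f_p)$. This network has $O(N^2/\delta)$ arcs, and its path polytope is described by flow conservation and nonnegativity. Adding the box $[-\delta,\delta]^{5N}$ to its image gives the required polytope.

(ii) Let $C$ be as in Proposition 5, and put

$$n=\min\big\{\lfloor(N-4)/8\rfloor,\ \lfloor\log_{32C}(1/\varepsilon)\rfloor\big\}.$$

If $n<1$, the claim holds for sufficiently small $\kappa$. Otherwise it suffices to prove $r\ge(4/3)^n$, where $r$ is the extension complexity of the projection of $K$ onto the first $8n+4$ nodes.

Put $\theta=32^{-n}$. Since $C^n\varepsilon\le\theta$, each $\widehat\Phi_w+\theta$ is nonnegative on this projection. Thus, on $R$,

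$$\Phi_w(c,e)+\theta=\sum_{k=1}^r\mu_k(w)\nu_k(c,e)$$

with nonnegative factors. Label $(c,e)$ with an index $k$ such that $\mu_k(c)\nu_k(c,e)\ge1/r$.

Suppose that $r<(4/3)^n$. Proposition 4 gives points $(w,e')$ and $(c,e)$ with a common label $k$ and with $\Phi_w(c,e)=0$. Then

$$\frac1{r^2}\le\big[\mu_k(w)\nu_k(c,e)\big]\big[\mu_k(c)\nu_k(w,e')\big]\le\theta(2\cdot4^n+\theta)\le3\cdot8^{-n}\le\Big(\frac9{16}\Big)^n,$$

a contradiction. □

### 4.3 Separation

A polytope without a compact formulation may still admit efficient separation. For the full path system, this would imply P = NP.

**Theorem 3.** *Minimizing a linear function over $X_N$ is NP-hard, where the input is the list of $5N$ rational coefficients in binary. Unless P = NP, there is no polynomial time separation algorithm for the polytopes $\mathrm{co}(X_N)$.*

*Proof.* Let a graph with vertices $1,\dots,n$ and edge set $E$ be given. By Proposition 6, there is a linear function $\ell$ of the $y$ variables that equals $-\sum_{ij\in E}(u_i+u_j-2u_iu_j)$ on $T$. Its minimum over $T$ is minus the size of a maximum cut.

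Let $\psi_0,\dots,\psi_J$ cut out $T$. Clear denominators and multiply by $2^N$, so that these functions are integer valued on $X_N$. Compute an integer $B\ge1$ of polynomial bit length that bounds $|\ell|$ and all $|\psi_k|$ on $X_N$. With $M=4B+1$, consider

$$\ell+\sum_{k=0}^JM^{J+1-k}\psi_k.$$

On $T$ this equals $\ell\le B$. At any other point, the first nonzero $\psi_k$ is at least 1, so the value is at least

$$M^{J+1-k}\Big(1-\frac{B}{M-1}\Big)\ge\frac{3M}4>B.$$

Minimizing this function over $X_N$ therefore solves the maximum cut problem.

For rational polytopes whose vertices have polynomial encoding length, polynomial time separation implies polynomial time optimization [10]. This gives the second statement. □

The face used in Theorem 1 behaves differently. Its exponential extension complexity comes with an efficient algorithm.

**Proposition 7.** *A rational linear function can be minimized over $R$ in polynomial time.*

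*Proof.* Write the function in the form (7), scaled so that all values of $\gamma_t$ and $\beta_t$ are integers. For an integer $\mu$, let $U_t(\mu)$ be the minimum of $\mu Z_t$ plus the first $t$ terms of (7). We want $U_n(0)$. We have $U_0=0$ and $U_t=\min_sV_{t,s}$, where $s=(c,e)$ ranges over $\{0,1\}^2$ and

$$V_{t,s}(\mu)=\gamma_t(s)+4^tc\mu+U_{t-1}(\mu+\beta_t(s)).$$

The function $U_{t-1}$ is a minimum of affine functions with slopes in $[0,4^t]$. Its increments therefore lie in $[0,4^t]$ and are nonincreasing. Let $s'=(c',e')$. It follows that $V_{t,s}-V_{t,s'}$ is nondecreasing if $c>c'$, and also if $c=c'$ and $\beta_t(s)\le\beta_t(s')$. So each of the six comparisons between the four choices is decided by a single threshold on $\mu$.

Let $B$ bound all $|\beta_t(s)|$. At level $t$, only integers with $|\mu|\le(n-t)B$ are needed. Once the thresholds of levels $1,\dots,t-1$ are known, a value of $U_{t-1}$ is computed in $O(t)$ arithmetic operations by following one best choice at each level. Binary search then finds the thresholds of level $t$. In total we use $O(n^2\log(nB+2))$ operations on numbers of polynomial length. □

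## 5 Conclusions

The path inequalities of [15] cannot be completed to a compact description of the convex hull, even with unit demands and two arcs per node. Unless P = NP, they cannot be completed to an efficiently separable description either. The exact lower bounds extend to any common positive demand by scaling, and to larger out-degrees by taking the face on which the extra arcs are unused. Additive approximation remains possible at a cost polynomial in $1/\varepsilon$.

These results concern the convex hull of the routing variables. They do not bound the optimality gap for the congestion objective, and they do not decide the complexity of separating the particular family (25) of [15]. It remains to determine the best base in Theorem 1 and the best exponent in Theorem 2. We also do not know whether $\mathrm{co}(R)$ has a compact semidefinite formulation.

## Appendix

**Proof of Proposition 1.** The function

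$$\psi_0=\sum_{p=1}^N(1-x_p)+\sum_{p=1}^qy_p$$

takes nonnegative integer values on $X_N$. Where it vanishes, all forward arcs are used and $h_0=0$.

Suppose that all forward arcs are used and that segments $0,\dots,t-1$ have the required form. Suppose also, inductively, that $0\le h_{t-1}\le q-1$. The flow entering segment $t$ is $F=f_{qt}=q+h_{t-1}$, so $q\le F\le2q-1$. Put $s=\sum_{i=1}^qy_{qt+i}$ and

$$\psi_t=2F+\sum_{i=1}^q\big(2i\,y_{qt+i}-4g_{qt+i}\big)+(2q-1)(s-1).$$

There are three cases.

(i) $s=0$. Then $\psi_t=2F-(2q-1)\ge1$.

(ii) $s=1$, with the exit at node $qt+i$. Then $g_{qt+i}=(F+i)/2$, so $\psi_t=0$.

(iii) $s\ge2$, with the first exit at node $qt+i_1$. As in (ii), its term cancels $2F$. At a later exit node $qt+i$, the total outgoing flow is at most

$$\frac{F+i_1}{2}+i-i_1\le\frac{F-1}{2}+i.$$

Hence $2i-4g_{qt+i}\ge1-F$, and $\psi_t\ge(s-1)(2q-F)\ge1$.

So $\psi_t$ vanishes exactly when $s=1$. In that case $i=q-a_t$, and the flow leaving the segment on the forward arc is

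$$\frac{F+q-a_t}{2}+a_t=q+\frac{h_{t-1}+a_t}{2}.$$

This proves (4) and $0\le h_t\le q-1$. By induction, $\psi_0,\dots,\psi_m$ cut out $D$.

Finally, let $[a_t=a]$ denote the indicator of $a_t=a$, and let $p=q(t+1)-a$. On $D$,

$$[a_t=a]=y_p,\qquad [a_t=a]\,h_{t-1}=2g_p-(2q-a)y_p. \tag{11}$$

Linear combinations of these give $\phi(a_t)$ and $\phi(a_t)h_{t-1}$. Equation (4) then gives $\phi(a_t)h_t$. □

**Proof of Proposition 2.** Start from $D$ and impose (5) for $t=1,\dots,n$ in this order. At step $t$, define the bits $c_t,e_t$ by $a_{2t-1}=c_t+2e_t$. First restrict to the zero set of

$$\psi_{2n+2t-1}=[a_{2t}\ge2],$$

which is affine by (11). Now $v=1-a_{2t}$ is a bit.

The earlier steps give (6) for $t-1$. Hence the function $\rho=6h_{2t-1}-3\eta_{t-1}-5$ satisfies

$$\rho=6e_t+3c_t+3\cdot4^{-t}Z_{t-1}-5.$$

Since $0\le3\cdot4^{-t}Z_{t-1}<1$, we have $\rho\ge1$ if $e_t=1$ and $\rho\le-1$ if $e_t=0$.

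The bit $e_t$ is a function of $a_{2t-1}$, and $v$ is a function of $a_{2t}$. By Proposition 1,

$$\psi_{2n+2t}=(e_t-v)\rho$$

is affine. Lemma 1 imposes $v=e_t$, which is (5). Thus $\psi_0,\dots,\psi_{4n}$ cut out $R$.

On $R$ we have $Z_{t-1}=4^t(h_{2t-2}-\eta_{t-1})$, and $(c_t,e_t)$ is a function of $a_{2t-1}$. So every function (7) is affine by Proposition 1.

Conversely, fix $(c_t,e_t)$. By (3), each variable in segments $2t-1$ and $2t$ is then an affine function of the entering flow, and hence of $Z_{t-1}$. The variables in segment 0 are constant. Every affine function on $R$ therefore has the form (7), and this form can be computed in polynomial time. □

**Proof of Proposition 5.** Use the functions $\psi_0,\dots,\psi_{4n}$ above, written in the original variables by means of (11). The norm of $\psi_0$ is $O(n)$, and all the other norms are bounded by an absolute constant.

Consider a point of $X_N\setminus R$, and let $\psi_k$ be the first function that does not vanish there. The two preceding proofs show that $\psi_k\ge1$.

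Each segment with index at most $k$ receives at most 7 units of flow, so its variables are at most 11. The flow grows by at most 4 in each further segment. The function $\psi_{k+j}$ involves only segments with index at most $k+j$. Consequently $|\psi_{k+j}|\le C_1j$ for all $j\ge1$, with an absolute constant $C_1$.

Choose a constant $M\ge2$ with $C_1\sum_{j\ge1}jM^{-j}\le\frac12$, and put

$$\Psi=2\sum_{k=0}^{4n}M^{4n-k}\psi_k.$$

Then $\Psi=0$ on $R$, $\Psi\ge1$ on $X_N\setminus R$, and $\Psi$ has norm $2^{O(n)}$.

By (6), (11) and the expansion in the proof of Proposition 3, $\Phi_w$ agrees on $R$ with an affine function $\Phi'_w$ of norm at most some $B=2^{O(n)}$ independent of $w$. On $X_N$ we have $|\Phi'_w|\le NB$. Hence $\widehat\Phi_w=\Phi'_w+NB\,\Psi$ is nonnegative on $X_N$, agrees with $\Phi_w$ on $R$, and has norm $2^{O(n)}$. □

**Proof of Proposition 6.** We first consider the larger set $T'\subseteq D$ in which group $i$ is

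$$4u_i,\quad 2u_i+b_{i,i+1},\ \dots,\ 2u_i+b_{in},\quad 2-2u_i,\quad 0, \tag{12}$$

with arbitrary bits $u_i$ and $b_{ij}$. Call the four kinds of segment *opening*, *data*, *closing* and *final*.

Put $z_t=h_t-2u_i$ if $t$ is an opening or data segment of group $i$, and $z_t=h_t$ otherwise. From (4),

$$z_0=0,\qquad z_t=\tfrac12(z_{t-1}+\sigma_t), \tag{13}$$

where $\sigma_t$ is $0$, $b_{ij}$, $2$ and $0$ for the four kinds, respectively. By induction, $1\le z_t<3/2$ at closing segments and $0\le z_t<1$ at all others. Also, $z_t$ is a multiple of $2^{-t}$. These statements about $z_t$ require only that the first $t$ digits have the form (12).

*Step 1: $T'$ is a face.* Restrict the digits of the four kinds to $\{0,4\}$, $\{0,1,2,3\}$, $\{0,2\}$ and $\{0\}$, respectively. By (11), this sets certain $y$ variables to zero, so it defines a face. Define $u_i$ from the opening digit of group $i$.

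Process the data and closing segments $t$ in increasing order. Let $t$ belong to group $i$. Put $v=\lfloor a_t/2\rfloor$ for a data segment and $v=1-a_t/2$ for a closing segment.

The earlier digits already have the form (12). So $u_i$ is a function of $a_{t-1}$, and $h_{t-1}=2u_i+z_{t-1}$ with $0\le z_{t-1}<1$. The function $\rho=h_{t-1}-3/2$ is therefore positive if $u_i=1$ and negative if $u_i=0$. Both $u_i\rho$ and $v\rho$ are affine by Proposition 1. Lemma 1 imposes $v=u_i$. After all these steps we obtain $T'$.

*Step 2: $T$ is a face.* We impose $b_{ij}=u_j$ on the data segments in decreasing order. Suppose that segment $t$ carries $b_{ij}$, and let $Y$ be the face on which all later data segments have been treated. Put

$$\rho=z_t-\tfrac12+2^{-t-1}.$$

By (13), $z_t\ge\frac12$ if $b_{ij}=1$, and $z_t\le\frac12-2^{-t}$ if $b_{ij}=0$. So $\rho$ has the signs required by Lemma 1. Both $b_{ij}$ and $u_i$ are functions of $a_t$, so $b_{ij}\rho$ is affine. Since $u_j$ is affine, it remains to show that $u_jz_t$ is affine on $Y$.

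First, every product $u_ku_l$ with $i<k\le l$ is affine on $Y$. For $k=l$ it is $u_k$. For $k<l$, group $k$ has already been treated, so the product equals $u_kb_{kl}$, which is a function of one digit.

Now let $\tau>t$ be the final segment of group $j-1$. By (13),

$$2^tu_jz_t=2^\tau u_jh_\tau-\sum_{s=t+1}^{\tau}2^{s-1}u_j\sigma_s. \tag{14}$$

The function $u_jh_\tau$ is affine because $u_j=a_{\tau+1}/4$. Each $\sigma_s$ in the sum is either a constant or a data bit already equated with some $u_k$, $k>i$. As $j>i$, each $u_j\sigma_s$ is affine on $Y$. Lemma 1 now imposes $b_{ij}=u_j$. After all data segments have been treated, the face is $T$.

We have used $O(N)$ functions. By (11) and (14), each is an explicit combination of the variables with rational coefficients of $O(N)$ bits, so all can be computed in polynomial time.

Finally, on $T$ the bit $u_i$ is the indicator that the opening digit of group $i$ equals 4. For $i<j$, the product $u_iu_j$ is the indicator that the corresponding data digit equals 3. By (11) these indicators are $y$ variables, and the projection of $\mathrm{co}(T)$ onto them is $\mathrm{COR}(n)$. □
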